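# Gaussian rounding to an actual linear test: an approximation scheme for identifying subcohorts in standardized data

Claude

*Autonomous unpublished manuscript*

**Overview & Key Findings:**

- ▶ **Guarantee:** Worah's rounding attains sensitivity $0.82\,\mathrm{OPT}$ and margin factor $2/\pi$ in expectation, with specificity $\Omega(\sqrt{\mathrm{OPT}})$. We compute a linear test with sensitivity $(1-\varepsilon)\mathrm{OPT}$, specificity $1$, and margin factor $1-\nu$ for **every** selected patient in the dataset.
- ▶ **Cost:** Take z-scored data with $n$ patients, $d$ genes, $\ell_1$ budget $s$, margin $\theta$ and $\mathrm{OPT}\ge\rho$. The time is $\mathrm{poly}(n)\,(2d)^{O(k)}$, where $k\asymp s^2/(\nu^2\theta^2\varepsilon\rho)$. This is polynomial when $s/\theta,\nu,\varepsilon,\rho$ are fixed.
- ▶ **Algorithm:** We repeatedly add Gaussian noise to the patients' scores and project onto the feasible set. The exponent is smaller when a few factors explain most of the expression. A second algorithm exploits lighter tails.
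- ▶ **Optimality:** Assume 3SAT needs randomized time $2^{N^{1-o(1)}}$. Then for $\theta\le s/4$, $\nu<1/2$, $\varepsilon\le1/2$, $\rho\le1/4$ and small $\varepsilon\rho$, the exponent $k$ cannot be replaced by $k^{1-c}$ for any $c>0$.

## 1. Motivation: Why Round the Test Instead of the Labels?

**An Expected Margin Does Not Define a Test:** Worah (2026) selects a subcohort by solving an anchored semidefinite program (SDP) and rounding one label per patient, following Goemans and Williamson (1995). The margin guarantee ties these labels to the weight vector $h$ only on average.

For example, take two cases with profiles $x$ and $-x$. A feasible SDP solution can give both score $0$ and the same unit vector, orthogonal to the anchor's vector. With probability $1/2$ both are then selected. Yet no rule $\langle h,\cdot\rangle\le-\theta'$ with $\theta'>0$ selects both.

A trial enrolls patients by applying the rule. We therefore measure sensitivity and specificity on the set that the returned rule selects.

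**Why Not Existing Methods for Linear Thresholds?**

- ▶ **Their bounds assume bounded entries.** For data in $[-1,1]$, mixture selection (Cheng et al., 2015) and proper margin learning (Diakonikolas, Kane and Manurangsi, 2020) have exponent $O(\log(1/\delta)/\tau^2)$, with unit $\ell_1$ budget, score slack $\tau$ and accuracy $\delta$. A z-score can be of order $\sqrt n$, so applying these bounds directly puts $n$ in the exponent. For bounded data our worst-case exponent has the same order as theirs.
- ▶ **Reliable learners change the test.** The algorithms of Kanade and Thaler (2014) control false positives but return polynomial thresholds.
- ▶ **The cost of accuracy and prevalence was undetermined.** Diakonikolas et al. prove an exponent $\Omega(1/\theta^2)$ under Gap-ETH, for one small constant $\nu$ and a fixed approximation ratio. Castiglioni, Celli and Gatti (2020) prove a quasi-polynomial ETH bound for feasible subsystems at constant slack. Golowich (2026) proves nearly tight bounds of this kind for Nash equilibria and free games. Our bound treats margin, slack, accuracy, prevalence and tail weight jointly.

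> **Test-First Principle.** Randomize inside the convex set of admissible tests. Every outcome then excludes all controls, and only its sensitivity is left to chance.

## 2. Abstract Problem, Algorithms & Guarantees

**Abstract Problem Statement:** There are $n$ patients, split into cases $U$ and controls $V$, and an anchor $u_0\in U$. The matrix $X$ has rows $x_i\in\mathbb R^d$ and columns $X^1,\dots,X^d$. We call $\langle h,x_i\rangle$ the *score* of patient $i$.

With $\pm1$ spins in place of vectors, Worah's constraints read as follows. A case scores at most $-\theta$ if selected, and at most $\theta$ otherwise. A control scores at least $0$ if selected, and at least $2\theta$ otherwise. The weight vectors that are feasible for some choice of spins therefore form the convex set

$$
K=\left\{h:\ \begin{array}{l}\|h\|_1\le s,\quad \|h\|_2\le1,\quad \langle h,x_{u_0}\rangle\le-\theta,\\ \langle h,x_u\rangle\le\theta\ \ (u\in U),\qquad \langle h,x_v\rangle\ge0\ \ (v\in V)\end{array}\right\}.
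$$

We use the convex form $\|h\|_2\le1$ of the normalization $\|h\|_2=1$, which can only raise the benchmark. The largest sensitivity of any feasible spin assignment is

$$
\mathrm{OPT}=\max_{h\in K}\ \tfrac1n\bigl|\{u\in U:\langle h,x_u\rangle\le-\theta\}\bigr|.
$$

**Good Tests:** Fix $\varepsilon,\nu\in(0,1)$ and a known prevalence bound $0<\rho\le\mathrm{OPT}$. A vector $h$ selects

$$S(h)=\{i:\langle h,x_i\rangle\le-(1-\nu)\theta\}.$$

Call $h$ **good** if $h\in K$ and $|S(h)\cap U|\ge(1-\varepsilon)\,\mathrm{OPT}\cdot n$. Controls have nonnegative scores on $K$, so a good test selects none of them.

| | Worah (2026) | A good test |
|---|---|---|
| Sensitivity | $0.82\,\mathrm{OPT}$, in expectation | $(1-\varepsilon)\mathrm{OPT}$ |
| Specificity | $\Omega(\sqrt{\mathrm{OPT}})$ | $1$ |
| Margin factor | $2/\pi$, in expectation | $1-\nu$, for each selected patient |
| Time | polynomial | polynomial on z-scores for fixed $s/\theta,\nu,\varepsilon,\rho$ |

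**Notation:** For $y\in\mathbb R^n$ let $|y|_p=(\frac1n\sum_i|y_i|^p)^{1/p}$ and $|y|_\infty=\max_i|y_i|$. For $p\in\{2,3,\dots,\infty\}$, the data are *$p$-standardized* if $|X^j|_p\le1$ for every gene $j$. Z-scores are $2$-standardized. Put

$$
\tau=\nu\theta,\qquad \delta=\varepsilon\rho,\qquad r=\min\{p,\ \lceil\ln(1/\delta)\rceil+1\},\qquad
k_p=\frac{s^2}{\tau^2}\cdot\frac{r}{\delta^{2/p}}.
$$

Thus $k_2=2s^2/(\nu^2\theta^2\varepsilon\rho)$, while $k_\infty$ grows only logarithmically in $1/(\varepsilon\rho)$.

As is customary for SDP rounding, we treat Gaussian sampling and the solution of an explicit convex program as exact polynomial-time operations. We suppress polynomial factors in the bit length of the input.

**Gaussian Projection Rounding (Algorithm 1):** Let $T=\{Xh/\sqrt n:h\in K\}$, and let $\Pi_T$ be Euclidean projection onto $T$. Define the local Gaussian width $w(\alpha)$ by

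$$
F_\alpha(z)=\max\{\langle z,t-t'\rangle:\ t,t'\in T,\ \|t-t'\|_2\le\alpha\},\qquad
w(\alpha)=\mathbb E_{\gamma\sim\mathcal N(0,I_n)}F_\alpha(\gamma).
$$

Both $\Pi_T$ and $F_\alpha$ are computed by convex programs. Set

$$\eta=\tau\sqrt\delta,\qquad \eta_j=2^j\eta,\qquad D=2s\max_j|X^j|_2,\qquad J=\lceil\log_2(D/\eta)\rceil.$$

One run proceeds as follows.

1. Choose any $t_J\in T$.
2. For $j=J-1,\dots,0$, draw independent $\gamma,\gamma'\sim\mathcal N(0,I_n)$ and set
$$W=F_{\eta_j}(\gamma'),\qquad t_j=\Pi_T\Bigl(t_{j+1}+\frac{\eta_j^2}{W}\,\gamma\Bigr).$$
If $W=0$, set $t_j=t_{j+1}$.
3. Return $h\in K$ with $Xh/\sqrt n=t_0$.

Over repeated runs, keep the $h$ that selects the most cases.

**Enumeration With Repair (Algorithm 2):** Let $M=\lceil16s^2r\,\delta^{-2/r}/\tau^2\rceil$. For each average $\hat h$ of $M$ vectors from $\{\pm se_1,\dots,\pm se_d\}$, with repetition allowed, compute a minimizer of $|X(h-\hat h)|_r$ over $h\in K$. Return the minimizer that selects the most cases.

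### Theoretical Guarantees

**Theorem 1 (Sensitivity, specificity and margin).** *For any data with $\mathrm{OPT}\ge\rho$, a run of Algorithm 1 takes polynomial time and returns a point of $K$. That point is good with probability at least*

$$
8^{-J}\exp\Bigl(-32\sum_{j=0}^{J-1}\frac{w(\eta_j)^2}{\eta_j^2}\Bigr).\tag{1}
$$

*On $2$-standardized data, the best of $(2d)^{O(k_2)}$ runs is good with probability at least $0.99$. If, in addition, every column lies within $|\cdot|_2$-distance $\sigma$ of a common $R$-dimensional subspace, then*

$$k_2^{\,O(R+1)}\,(2d)^{O(\sigma^2k_2)}$$

*runs suffice. The algorithm is not given the subspace.*

**Theorem 2 (Lighter tails).** *On $p$-standardized data with $\mathrm{OPT}\ge\rho$, Algorithm 2 deterministically returns a good test in time $\mathrm{poly}(n)\,(2d)^{O(k_p)}$.*

The lower bound uses a randomized form of the weak exponential time hypothesis. See MIT Hardness Group et al. (2026) for hypotheses of this kind. We assume neither ETH nor Gap-ETH.

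> **Hypothesis W.** For every $c>0$, no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{1-c})}$.

Call rational parameters *admissible* if

$$s=1,\qquad\theta\le\tfrac14,\qquad\nu<\tfrac12,\qquad\varepsilon\le\tfrac12,\qquad\rho\le\tfrac14,\qquad\varepsilon\rho\le\delta_0,$$

where $\delta_0>0$ is an absolute constant fixed in Section 5.

Call a family of admissible parameters *dense* if, for each large integer $\kappa$, a member with $k_p=\Theta(\kappa)$ can be computed in time $\mathrm{poly}(\kappa)$. For example, fix any three of $\theta,\nu,\varepsilon,\rho$ at admissible values and let the fourth run through small powers of $1/2$. Several parameters may also vary together.

**Theorem 3 (The exponent is optimal).** *Fix $p$. Consider randomized algorithms that return a good test with probability at least $2/3$ on $p$-standardized data with mean-zero columns and $\mathrm{OPT}\ge\rho$.*

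*(a) Under Hypothesis W, for every dense family and every $c\in(0,1)$, no such algorithm runs in time $(nd)^{O(k_p^{1-c})}$ on that family.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such algorithm runs in polynomial time when $\theta$ is part of the input. This holds even for $\varepsilon=1/2$, $\nu=2/5$ and a small constant $\rho$.*

Since $1/2<0.82$ and $3/5<2/\pi$, part (b) also applies to an actual test with Worah's constants. Some restriction on the parameters is therefore necessary.

## 3. Gaussian Rounding: Proof of Theorem 1

**Summary: Each Step Can Halve the Distance to an Optimal Test.** The proof combines two classical ideas. One is the Gaussian shift argument for the dual Sudakov inequality (see Ledoux and Talagrand, 1991). The other is the local-width analysis of convex least squares (see Chatterjee, 2014).

Pathak and Zhivotovskiy (2026) study related links between projections and Sudakov's inequality. Rothvoss (2014) rounds by projecting a Gaussian point in discrepancy theory. Here these ideas give a sampler that lands near every point of $T$ with quantified probability.

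**Lemma 4 (Close scores suffice).** *Let $1\le r<\infty$ and $|X(h-h^*)|_r\le\tau\delta^{1/r}$. Then at most $\delta n$ patients have $|\langle h-h^*,x_i\rangle|>\tau$. If $h\in K$ and $h^*$ attains $\mathrm{OPT}$, then $h$ is good.*

*Proof.* The first claim is Markov's inequality. Every other case with $\langle h^*,x_u\rangle\le-\theta$ has $\langle h,x_u\rangle\le-\theta+\tau$, so it lies in $S(h)$. Hence

$$|S(h)\cap U|\ge(\mathrm{OPT}-\varepsilon\rho)n\ge(1-\varepsilon)\mathrm{OPT}\cdot n.\qquad\blacksquare$$

**Lemma 5 (Halving step).** *Fix $t^*\in T$, and condition on any history with $\|t_{j+1}-t^*\|_2\le2\eta_j$. Then*

$$\Pr\bigl[\|t_j-t^*\|_2\le\eta_j\bigr]\ge\tfrac18\exp\bigl(-32\,w(\eta_j)^2/\eta_j^2\bigr).$$

*Proof.* Write $\alpha=\eta_j$, $F=F_\alpha$ and $w=w(\alpha)$. We may assume that $T$ has more than one point, so $W>0$ almost surely.

*The step size.* With probability at least $1/2$, $W$ is at least a median of $F(\gamma)$. By Markov's inequality, $\Pr[W>4w]\le1/4$. So with probability at least $1/4$, we have $W\le4w$ and the set

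$$\mathcal A=\{z:F(z)\le W\}$$

has Gaussian measure at least $1/2$. Condition on such a $W$. The set $\mathcal A$ is symmetric because $F$ is even. Put

$$\lambda=\frac{\alpha^2}{W},\qquad \mu=\frac{t^*-t_{j+1}}{\lambda},\qquad\text{so that}\quad \|\mu\|_2\le\frac{2W}{\alpha}\le\frac{8w}{\alpha}.$$

*The shift.* Let $\phi$ be the standard Gaussian density. By the symmetry of $\mathcal A$,

$$
\Pr[\gamma-\mu\in\mathcal A]=e^{-\|\mu\|_2^2/2}\int_{\mathcal A}\cosh\langle z,\mu\rangle\,\phi(z)\,dz\ \ge\ \tfrac12e^{-32w^2/\alpha^2}.
$$

*The projection.* Suppose $z=\gamma-\mu\in\mathcal A$. Then $t_j=\Pi_T(t^*+\lambda z)$. Let $y=t_j-t^*$. The optimality condition for projection onto a convex set gives $\langle t^*+\lambda z-t_j,\ t^*-t_j\rangle\le0$, that is,

$$\|y\|_2^2\le\lambda\langle z,y\rangle.$$

Suppose $\|y\|_2>\alpha$. By convexity, $t^*+\alpha y/\|y\|_2\in T$, and this point is at distance $\alpha$ from $t^*$. Hence $\langle z,\alpha y/\|y\|_2\rangle\le F(z)\le W$. It follows that

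$$\|y\|_2^2\le\frac{\lambda W}{\alpha}\|y\|_2=\alpha\|y\|_2,$$

a contradiction. So $\|y\|_2\le\alpha$. Multiplying the two probabilities proves the lemma. ∎

**Proof of Theorem 1.** Let $h^*$ attain $\mathrm{OPT}$, and put $t^*=Xh^*/\sqrt n$. Every $h\in K$ has $|Xh|_2\le D/2$, so $T$ has diameter at most $D$. Also,

$$\eta\le\theta\sqrt\rho\le|Xh^*|_2\le D/2.$$

Thus $J\ge1$ and $\|t_J-t^*\|_2\le\eta_J$. A run solves $O(J)$ convex programs.

Apply Lemma 5 at each of the $J$ steps. With probability at least (1),

$$|X(h-h^*)|_2=\|t_0-t^*\|_2\le\tau\sqrt\delta.$$

Lemma 4 with $r=2$ then shows that $h$ is good.

It remains to bound the widths. Let $P$ be the orthogonal projection onto the $R$-dimensional subspace. Let $t-t'=X(h-h')/\sqrt n$ have norm at most $\alpha$, with $h,h'\in K$. Since $\|h-h'\|_1\le2s$,

$$
\langle\gamma,t-t'\rangle\le\alpha\|P\gamma\|_2+2s\max_j\frac{|\langle\gamma,(I-P)X^j\rangle|}{\sqrt n}.
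$$

The maximum is over the absolute values of $d$ centered Gaussians, each of variance at most $\sigma^2$. Therefore

$$w(\alpha)\le\alpha\sqrt R+2s\sigma\sqrt{2\ln(2d)}.$$

Since $\sum_j\eta_j^{-2}\le\frac43\eta^{-2}$,

$$
\sum_{j<J}\frac{w(\eta_j)^2}{\eta_j^2}\le2RJ+\frac{64}{3}\cdot\frac{s^2\sigma^2\ln(2d)}{\eta^2}.
$$

On $2$-standardized data $D\le2s$, so $k_2=2s^2/\eta^2\ge2$ and $J=O(\log k_2)$. The reciprocal of (1) is thus at most $k_2^{O(R+1)}(2d)^{O(\sigma^2k_2)}$. Five times that many runs all fail with probability at most $e^{-5}<0.01$.

Every $2$-standardized dataset satisfies the subspace condition with $R=0$ and $\sigma=1$. This gives the general bound. ∎

## 4. Lighter Tails & Dual Hyperplanes: Proof of Theorem 2

**Summary: Guess a Sparse Approximation, Then Restore Feasibility.** This section applies Maurey's sampling argument (Pisier, 1981). Following the enumeration by a convex program is the approach of Barman (2015).

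**Lemma 6 (A list for all tests).** *Let the data be $p$-standardized, and let $K$ be any nonempty compact convex subset of $\{\|h\|_1\le s\}$. For every $h^*\in K$, some minimizer $h$ computed by Algorithm 2 satisfies $|X(h-h^*)|_r\le\tau\delta^{1/r}$.*

*Proof.* Write $h^*=\mathbb EZ$ for a random $Z\in\{\pm se_j\}$. Let $Y_1,\dots,Y_M$ be independent copies of $XZ$. Since $2\le r\le p$, each satisfies $|Y_l|_r\le s$.

Apply symmetrization, Khintchine's inequality with constant $\sqrt r$, and Jensen's inequality:

$$
\mathbb E\Bigl|\frac1M\sum_lY_l-Xh^*\Bigr|_r^r
\le\Bigl(\frac{2\sqrt r}{M}\Bigr)^r\frac1n\sum_i\mathbb E\Bigl(\sum_lY_{l,i}^2\Bigr)^{r/2}
\le\Bigl(2s\sqrt{\frac rM}\Bigr)^r.
$$

Some enumerated $\hat h$ therefore has $|X(\hat h-h^*)|_r\le2s\sqrt{r/M}$. Because $h^*\in K$, the corresponding minimizer $h$ is at least as close to $\hat h$ as $h^*$ is. Hence

$$|X(h-h^*)|_r\le4s\sqrt{r/M}\le\tau\delta^{1/r}.\qquad\blacksquare$$

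**Proof of Theorem 2.** Lemmas 4 and 6 show that the output is good. Either $r=p$, or $r\ge\ln(1/\delta)$ and $\delta^{-2/r}\le e^2$. In both cases $M\le\lceil16e^2k_p\rceil$.

An optimal $h^*$ satisfies $\theta\rho^{1/p}\le|Xh^*|_p\le s$, so $k_p\ge2$. The algorithm thus solves at most $(2d)^M=(2d)^{O(k_p)}$ convex programs. ∎

The list approximates every feasible test, so it also serves other objectives. One is Worah's cut objective, which equals $\frac83|S\cap U|\,|V\setminus S|$ when the spins select $S$. Another is the dual-hyperplane rule, whose diagnostic and druggable tests Worah trains independently.

**Corollary 7.** *Let the data be $p$-standardized, and let $\delta\in(0,1)$.*

*(a) Suppose $K\neq\emptyset$. In time $\mathrm{poly}(n)(2d)^{O(\lceil k_p\rceil)}$ one can find $h\in K$ and spins that violate no score constraint by more than $\tau$. Their cut objective is at least the integer optimum minus $\frac83\delta n^2$.*

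*(b) Let $K_1,\dots,K_m$ be nonempty sets defined like $K$. Each may be restricted to a gene panel and may omit case constraints. Fix an AND/OR formula combining $m$ tests. In time $\mathrm{poly}(n)(2d)^{O(m\lceil k_p\rceil)}$ one can find $h_l\in K_l$ whose combination, at thresholds $-(1-\nu)\theta$, selects no control. Its sensitivity is at least the joint optimum at thresholds $-\theta$, minus $m\delta$.*

*Proof.* (a) Apply Lemmas 6 and 4 to an optimal integer solution. Among the at most $\delta n$ exceptional patients, label the non-anchor cases unselected and the controls selected. Their constraints, and the anchor's, hold because $h\in K$. All other constraints hold up to $\tau$.

At most $\delta n^2$ case–control pairs are affected. For each listed $h$, the best spins at slack $\tau$ are found by thresholding.

(b) Build one list for each $K_l$ and try all $m$-tuples. For some tuple, all $m$ scores are within $\tau$ of the jointly optimal scores, except on at most $m\delta n$ patients. The formula is monotone, which gives the sensitivity bound. Every control fails all $m$ tests. ∎

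## 5. Hard Cohorts: Proof of Theorem 3

**Summary: Cases Encode Choices and Controls Forbid Conflicts.** We turn a formula with $N$ clauses into a cohort with about $2^{N/k_p}$ genes. We use two published results.

- ▶ **Dinur (2007).** There is an absolute $\xi>0$ and a polynomial-time reduction from 3SAT with $N_0$ clauses to 3SAT with $N\le N_0\,\mathrm{polylog}\,N_0$ clauses, with the following properties. Satisfiable formulas stay satisfiable. Unsatisfiable formulas become *$\xi$-far*, meaning that every assignment violates at least $\xi N$ clauses.
- ▶ **Alon, Babai and Itai (1986).** In time $\mathrm{poly}(Q)$ one can construct a multiset $\Omega\subseteq\{\pm1\}^Q$ of size $O(Q^2)$ whose uniform distribution has unbiased, 4-wise independent coordinates.

**A. Encoding Many Scores With a Small $\ell_1$ Budget.** Columns indexed by sign patterns also appear in Castiglioni et al. (2020). We combine them with a bounded-coefficient representation in the style of Kashin (see Lyubarskii and Vershynin, 2010). The cost is then the largest Euclidean norm of a block.

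**Lemma 8.** *Let $A$ have rows $(l,i)\in[b]\times[Q]$, columns $(\pi,\omega)\in\{\pm1\}^b\times\Omega$, and entries $\pi_l\omega_i$. Let $y=(y^1,\dots,y^b)$ have blocks $y^l\in\mathbb R^Q$ with $\|y^l\|_2\le L$. Then $Ac=y$ for some $c$ with $\|c\|_1\le\sqrt3L$.*

*Proof.* For $z\in\mathbb R^Q$ and uniform $\omega\in\Omega$,

$$\mathbb E\langle z,\omega\rangle^2=\|z\|_2^2,\qquad\mathbb E\langle z,\omega\rangle^4\le3\|z\|_2^4.$$

Hölder's inequality gives $\mathbb E|\langle z,\omega\rangle|\ge\|z\|_2/\sqrt3$. The left side is the support function of the compact convex set $\{\mathbb E[f(\omega)\omega]:|f|\le1\}$. This set therefore contains the ball of radius $1/\sqrt3$. So $y^l=\sqrt3L\,\mathbb E[f_l(\omega)\omega]$ for some functions with $|f_l|\le1$.

Draw $\omega$, and then independent signs $\pi_l$ with means $f_l(\omega)$. Let $c$ be $\sqrt3L$ times the probability vector of $(\pi,\omega)$. Then $(Ac)_{l,i}=\sqrt3L\,\mathbb E[\pi_l\omega_i]=y^l_i$. ∎

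**B. The Reduction.** The next statement needs no complexity assumption.

**Proposition 9.** *Take admissible parameters, $k=k_p$, and a formula with $N$ clauses. A randomized algorithm builds a $p$-standardized cohort with mean-zero columns, in time polynomial in the size of its output, such that*

$$\log(nd)=O\bigl(N/k+\log(Nk/\delta)\bigr)\tag{2}$$

*and the following hold.*

- *If the formula is satisfiable, then $\mathrm{OPT}\ge\rho$.*
- *If it is $\xi$-far, then with probability at least $1-e^{-2N}$, every $h\in K$ has $|S(h)\cap U|<(1-\varepsilon)\rho n$.*

*Proof.* **Step 1: Parameters.** Let $\ell_0=\lceil8/\xi\rceil$, and set

$$
\ell=\max\{\ell_0,\lceil r/2\rceil\},\qquad q=3^\ell,\qquad\beta=3\delta q,\qquad\Delta=\min\{\theta,3\tau\}.
$$

We have $q\le3^{\ell_0+r/2}$ and $r\le2+\ln(1/\delta)$. Hence $\beta\le3^{\ell_0+2}\delta^{0.45}$. Choose $\delta_0$ so that this is at most $1/4$ for all $\delta\le\delta_0$. Since $\nu<1/2$, we also have $2\tau<\Delta\le3\tau$.

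Next set

$$
B=\lfloor(2\beta)^{-1/p}\rfloor,\qquad g=\Bigl\lfloor\frac{B^2}{12\Delta^2}\Bigr\rfloor,\qquad b=\Bigl\lceil\frac{40N}{\xi\ell g}\Bigr\rceil,\qquad m=bg.
$$

Here $B\ge1$, and $g\ge1$ because $\Delta\le1/4$. Since $r\le p$, we have $1\le q^{2/p}\le3^{\ell_0+1}$. Thus $B^2=\Theta(\delta^{-2/p})$. As $\ell=\Theta(r)$, it follows that

$$\ell g=\Theta(k),\qquad b=O(1+N/k),\qquad m=O(N+k),\tag{3}$$

with absolute constants.

**Step 2: A conflict graph.** We use the graph of Feige et al. (1996), with randomized gap amplification as in Berman and Schnitger (1992). By repeating literals, assume that each clause has exactly three.

Draw $m$ tuples, each of $\ell$ independent uniform clauses. A *vertex* is a tuple together with a choice of one literal from each of its clauses. There are $mq$ vertices.

A pair $\{a,a'\}$ is a *conflict* in either of two situations:

- $a$ and $a'$ are distinct vertices of the same tuple;
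- their chosen literals together include a complementary pair, where $a=a'$ is allowed.

There are $E\le(mq)^2$ conflicts. A satisfying assignment gives a conflict-free set with one vertex per tuple.

Conversely, a conflict-free set of size at least $m/4$ gives an assignment that satisfies every clause of at least $m/4$ tuples. For a $\xi$-far formula, take a union bound over assignments and sets of tuples. Such a set exists with probability at most

$$
2^{3N}2^m(1-\xi)^{\ell m/4}\le e^{3N-\xi\ell m/8}\le e^{-2N},
$$

where we used $\xi\ell\ge8$ and $\xi\ell m\ge40N$.

**Step 3: The patients.** Split the tuples into $b$ blocks of $g$ tuples. Take $A$ from Lemma 8 with $Q=gq$, so that each vertex $a$ has a row $A_a$. Add one more gene, with unit vector $e$. Then $d=2^b|\Omega|+1$. Set

$$
n=\lceil10(mq)^2/\delta\rceil,\qquad t=\lceil2\delta n/m\rceil,\qquad n_1=\lceil(\rho-2\delta)n\rceil+1.
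$$

Note that $n_1\ge1$, because $\varepsilon\le1/2$. The cohort is as follows.

| Patients | Number | Profile |
|---|---|---|
| Vertex cases | $t$ for each vertex $a$ | $x_a=(-BA_a,\ \Delta/\theta-1)$ |
| Padding cases, one being the anchor | $n_1$ | $-e$ |
| Calibration case | $1$ | $e$ |
| Conflict controls | one for each conflict $\{a,a'\}$ | $\frac12(x_a+x_{a'})+(1-\frac{\Delta}{2\theta})e$ |
| Balancing controls | the remaining $n_0$ | $-\frac1{n_0}$ times the sum of all profiles above |

The choice of $n$ gives $m,E\le\delta n/10$ and $\delta n\ge90$. Hence

$$2\delta n\le tm\le2.1\,\delta n,\qquad tmq+E\le\beta n,\qquad n_1+1\le\rho n.\tag{4}$$

Since $\beta,\rho\le1/4$, we have $n_0\ge n/2$. Bound (2) follows from (3), $|\Omega|=O((gq)^2)$ and $q\le1/\delta$.

**Step 4: Standardization.** The balancing controls make every column sum to zero. In the last column, every non-balancing entry lies in $[-1,1]$. So does every balancing entry, since $n_0\ge n/2$.

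In any other column, at most $\beta n$ non-balancing entries are nonzero, and each has magnitude at most $B$. The balancing entries thus have magnitude at most $2\beta B$. For finite $p$,

$$|X^j|_p^p\le B^p\bigl(\beta+(2\beta)^p\bigr)\le2\beta B^p\le1.$$

For $p=\infty$ we have $B=1$, and all entries lie in $[-1,1]$.

**Step 5: Completeness.** Let $y$ be the indicator of a conflict-free set with one vertex per tuple. Each block of $y$ has norm $\sqrt g$. Lemma 8 gives $c$ with $Ac=y$ and $\|c\|_1\le\sqrt{3g}$. Put $h^*=(\Delta c/B,\ \theta)$. Then

$$\|h^*\|_2\le\|h^*\|_1\le\tfrac12+\tfrac14<1.$$

Under $h^*$ the scores are:

- $-\theta+\Delta(1-y_a)\le0$ for a vertex case;
- $-\theta$ for a padding case, and $\theta$ for the calibration case;
- $\frac\Delta2(1-y_a-y_{a'})\in[0,\theta/2]$ for a conflict control.

These scores sum to at most $\theta(-tm-n_1+1+E/2)\le0$. So the balancing controls have nonnegative scores, and $h^*\in K$. At least $tm+n_1\ge\rho n$ cases score $-\theta$. Hence $\mathrm{OPT}\ge\rho$.

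**Step 6: Soundness.** Suppose every conflict-free set has fewer than $m/4$ vertices, and let $h\in K$. The calibration case forces $\langle h,e\rangle\le\theta$. If $S(h)$ contained both members of a conflict, the corresponding control would score at most

$$-\theta+\tau+\Bigl(1-\frac{\Delta}{2\theta}\Bigr)\theta=\tau-\frac\Delta2<0.$$

This is impossible for $h\in K$. The selected vertices are therefore conflict-free. By (4),

$$
|S(h)\cap U|\le\frac{tm}4+n_1+1\le0.525\,\delta n+(\rho-2\delta)n+3<(\rho-\delta)n=(1-\varepsilon)\rho n.\qquad\blacksquare
$$

**C. Proof of Theorem 3.** Given a 3SAT instance, apply Dinur's reduction and then Proposition 9. Run the supposed algorithm up to its time bound. Accept if it returns $h\in K$ with $|S(h)\cap U|\ge(1-\varepsilon)\rho n$. Satisfiable instances are accepted with probability at least $2/3$, and unsatisfiable ones with probability at most $e^{-2N}$.

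(a) Choose a member of the dense family with $k=\Theta(\sqrt N)$. We always have $k\ge r\delta^{-2/p}\ge\ln(1/\delta)$. The second inequality is immediate if $r<p$, and follows from $e^x\ge x$ if $r=p$.

Thus (2) gives $\log(nd)=O(\sqrt N)$. The total time is

$$(nd)^{O(k^{1-c})}\,\mathrm{poly}(N)=2^{O(N^{1-c/2})}=2^{O(N_0^{1-c/4})},$$

contrary to Hypothesis W.

(b) Keep $\varepsilon,\nu,\rho$ fixed, and choose $\theta=\Theta(N^{-1/2})$ so that $k=\Theta(N)$. By (2), $nd=\mathrm{poly}(N)$. A polynomial-time algorithm would put 3SAT in BPP. ∎

> **Complexity Summary.** Under Hypothesis W, along dense families of admissible parameters, the best exponent is $k_p^{1-o(1)}$. It grows essentially like $1/\rho$ when only variances are bounded, and like $\log(1/\rho)$ when entries are bounded.

## 6. Caveats & Future Work

**A. Caveats.**

- ▶ **Running time.** Worah's SDP is polynomial for all parameter values. Our worst-case bounds are polynomial only for fixed parameters, as Theorem 3(b) leads one to expect. The constants in the exponents are large and have not been optimized.
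- ▶ **Margin slack.** The benchmark has margin $\theta$ and our test has margin $(1-\nu)\theta$. We claim nothing for $\nu=0$.
- ▶ **Range of the lower bound.** Theorem 3 needs $\varepsilon\rho\le\delta_0$. It allows savings by factors $k_p^{o(1)}$ in the exponent.
- ▶ **In-sample guarantees.** Sensitivity and specificity refer to the given dataset. We analyzed no clinical data and make no claim about new patients or treatment response.

**B. Future Work.**

- ▶ **1. Widths of Real Panels:** Estimate $w(\alpha)$ on clinical datasets, to learn whether bound (1) is practical there.
- ▶ **2. One Algorithm for All Tails:** Find a rounding that adapts to the width of $K$ and also attains the $\log(1/\delta)$ exponent on bounded data.

**References:** Alon, Babai & Itai (*J. Algorithms*, 1986); Barman (*STOC*, 2015); Berman & Schnitger (*Inf. Comput.*, 1992); Castiglioni, Celli & Gatti (arXiv:2002.05156, 2020); Chatterjee (*Ann. Statist.*, 2014); Cheng, Cheung, Dughmi, Emamjomeh-Zadeh, Han & Teng (*FOCS*, 2015; arXiv:1508.03679); Diakonikolas, Kane & Manurangsi (*NeurIPS*, 2020; arXiv:2007.15220); Dinur (*J. ACM*, 2007); Feige, Goldwasser, Lovász, Safra & Szegedy (*J. ACM*, 1996); Goemans & Williamson (*J. ACM*, 1995); Golowich (arXiv:2609.07136, 2026); Kanade & Thaler (*COLT*, 2014); Ledoux & Talagrand (*Probability in Banach Spaces*, 1991); Lyubarskii & Vershynin (*IEEE Trans. Inf. Theory*, 2010); MIT Hardness Group et al. (arXiv:2611.02650, 2026); Pathak & Zhivotovskiy (arXiv:2603.02714, 2026); Pisier (*Séminaire d'analyse fonctionnelle*, 1981); Rothvoss (*FOCS*, 2014); Worah (*AISTATS*, 2026; PMLR 300:3394–3402).

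**AI Use Statement:** An AI model developed the results and wrote this paper. The proofs have not been formally verified.
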